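# Nonlinear Error Bounds via Exposed Points of Sublevel Sets

Claude

*Autonomous unpublished manuscript*

**Abstract** Azé and Corvellec characterized a family of nonlinear error bounds, for a lower semicontinuous function on a complete metric space, by an estimate of the strong slope at every point between two levels. We characterize a larger family of bounds, given by a scalar differential equation, through a relative slope. This slope is estimated only at points exposed in their own sublevel set by a test function, and the estimate may vanish arbitrarily fast with the value of that function. The result contains their local and global theorems and allows degenerate critical points. In any complete metric space, the test functions can be quadratic means of distances. In a Banach space, they can be distances to points exactly when the dual norm is Fréchet differentiable. For bounded sublevel sets, they can be affine exactly when the space has the Radon–Nikodým property. In that case, if the solution set is convex, the Kurdyka–Łojasiewicz inequality at strongly exposed points gives the classical error bound without loss.

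**Keywords** Nonlinear error bounds · Kurdyka–Łojasiewicz inequality · Nearest points · Variational principles

**Mathematics Subject Classification** 49J52 · 49J53 · 46B20 · 90C30

## 1 Introduction

In [1, Theorems 4.1 and 4.2], Azé and Corvellec characterized nonlinear error bounds for a lower semicontinuous function $f$ on a complete metric space. Given a positive continuous $\alpha$ such that $\varphi_\alpha(t):=\int_0^t ds/\alpha(s)$ is finite, their global theorem says that the Kurdyka–Łojasiewicz inequality

$$|\nabla f|(x)\ge\alpha(f(x)-a)\quad\text{whenever }a<f(x)<b\tag{1}$$

is equivalent to

$$d(x,[f\le c])\le\varphi_\alpha(f(x)-a)-\varphi_\alpha(c-a)\quad\text{whenever }a\le c<f(x)<b.\tag{2}$$

The linear case is in [2], and closely related results are in [3,4]. Among later developments, Cuong and Kruger [5] unified the known slope criteria, and Wang and Wang [6] identified the optimal concave desingularizing function in $\mathbb R^n$.

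Condition (1) is governed by the smallest slope on each level set. It therefore excludes saddle points, and it may give a poor exponent even when there are none.

In this paper, we take the position of a point in its sublevel set into account. In a Hilbert space, the idea is as follows. If $x$ is the nearest point of $[f\le f(x)]$ to some $z\ne x$, we ask that

$$|\nabla f|(x)\ge H(\|z-x\|,f(x)-a),\tag{3}$$

where $H$ is nondecreasing in its first variable and may tend to $0$ with it. Of the other points we ask only that they not be local minimum points. The distance from $z$ to the sublevel sets is then bounded by a solution of $R'=-1/H(R,t)$. The converse holds for $C^1$ functions, and it holds for all lower semicontinuous functions once the strong slope in (3) is replaced by a slope relative to $z$. We prove this for general families of test functions, so as to cover every complete metric space. The theorems of [1] correspond to the case where $H$ does not depend on its first variable.

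Testing an inequality only at nearest points is a familiar device in proximal analysis and viability theory [7]. Other relaxations of (1) are also known. The criteria of [5] discard points at which an error bound inequality already holds, and their necessary conditions for a nonconvex bound at a single level use a nonlocal slope. Wu and Ye [8] give second-order sufficient conditions in Hilbert spaces. Our conditions use no second derivatives, and to our knowledge the resulting characterizations are new. Like (2), the bounds we characterize involve all intermediate levels; for the single level $c=a$, our conditions are only sufficient.

Section 2 introduces exposed points and the relative slope, and Sect. 3 collects the variational principles we need. The characterizations are proved in Sect. 4. Section 5 contains explicit bounds, their optimality, and examples. In Sect. 6, we recover the bound (2) at the level $a$ from a weaker assumption than (1), when the solution set is convex or has positive reach.

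## 2 Basic Notations and Notions

In what follows, $(X,d)$ is a metric space, $f:X\to\mathbb R\cup\{+\infty\}$ is lower semicontinuous, and $-\infty<a<b\le+\infty$. Banach spaces are real and nonzero. Open and closed balls are written $B_\rho(x)$ and $B_\rho[x]$. The sets $[f\le c]$, $[a<f<b]$, and so on have their usual meaning, and $\inf\emptyset=+\infty$. We let $\Phi$ be the set of continuous $\alpha:\,]0,b-a[\,\to\,]0,+\infty[$ for which $\varphi_\alpha$ is finite.

The *strong slope* [9] of $f$ at $x\in\operatorname{dom}f$ is $0$ if $x$ is a local minimum point, and otherwise

$$|\nabla f|(x):=\limsup_{y\to x}\frac{f(x)-f(y)}{d(x,y)}.$$

A minimum point of a function is *strong* if every minimizing sequence converges to it.

**Definition 2.1** Let $g:X\to\mathbb R$ be 1-Lipschitz. We say that $g$ *exposes* $x\in\operatorname{dom}f$ if $x$ is a strong minimum point of $g$ on $[f\le f(x)]$. In that case, the *slope of $f$ at $x$ relative to $g$* is $0$ if $x$ is a local minimum point of $f$, and otherwise

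$$|\nabla f|_g(x):=\limsup_{y\to x,\ f(y)<f(x)}\frac{f(x)-f(y)}{g(y)-g(x)}.$$

The denominator is positive and at most $d(x,y)$, so that

$$|\nabla f|_g(x)\ge|\nabla f|(x),\tag{4}$$

with equality for $g=d(x,\cdot)$. Thus every sufficient condition below can be checked with the strong slope.

When $g=d(z,\cdot)$, we say that $z$ exposes $x$ and write $|\nabla f|_z(x)$. When $X$ is a Banach space and $x^*\in X^*\setminus\{0\}$, the function $-x^*$ exposes $x$ if and only if $x^*$ strongly exposes $[f\le f(x)]$ at $x$ in the usual sense.

**Proposition 2.1** *Let $X$ be a Banach space and $f$ be of class $C^1$ near $x$. Let $g=\|\cdot-z\|$ with $z\ne x$, or $g=-x^*$ with $\|x^*\|=1$. If $g$ exposes $x$, then $|\nabla f|_g(x)=\|Df(x)\|$.*

*Proof* In view of (4), we need only prove the inequality $\le$, and we may assume that $x$ is not a local minimum point. Fix $k>1$, and let $y\to x$ with $f(y)<f(x)$. There is $y'$ with

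$$g(y')=g(x),\qquad\|y-y'\|\le k\,(g(y)-g(x)).$$

To find it, move from $y$ towards $z$ in the first case, and along a unit vector $e$ with $\langle x^*,e\rangle\ge1/k$ in the second. Then $y'\to x$. Also $f(y')\ge f(x)$, since $x$ is the only minimum point of $g$ on $[f\le f(x)]$. The mean value inequality gives

$$f(x)-f(y)\le f(y')-f(y)\le(\|Df(x)\|+o(1))\,k\,(g(y)-g(x)),$$

and we let $k\to1$. □

A Banach space is an *E-space* if every $x^*$ of norm one strongly exposes its closed unit ball. Equivalently, its dual norm is Fréchet differentiable away from $0$; equivalently again, it is reflexive, strictly convex and has the Kadec–Klee property (see [10]). Uniformly convex spaces are E-spaces, in particular Hilbert spaces and $L^p$ for $1<p<\infty$.

## 3 Admissible Families of Test Functions

A *test function* is a 1-Lipschitz function $g:X\to[0,+\infty[$ that either has a positive infimum or is of the form $d(z,\cdot)$ with $z\in X$.

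**Definition 3.1** A family $\mathcal G$ of test functions is *admissible* if there is $p\ge1$ with the following property. For every $g\in\mathcal G$, every $\varepsilon>0$, and every proper lower semicontinuous $F:X\to[0,+\infty]$, there is $\tilde g\in\mathcal G$ such that $\sup_X|\tilde g-g|<\varepsilon$ and $F+\tilde g^{\,p}$ has a strong minimum point.

A subfamily of an admissible family that is relatively open for uniform convergence is again admissible.

We denote by $\mathcal Q$ the family of *quadratic means of distances*

$$g=\Big(\sum_{i}\lambda_i\,d(z_i,\cdot)^2\Big)^{1/2},$$

where $(z_i)$ is a bounded sequence in $X$, $\lambda_i\ge0$ and $\sum_i\lambda_i=1$. Minkowski's inequality gives

$$|g(x)-g(y)|\le d(x,y)\le g(x)+g(y).\tag{5}$$

Moreover, $\inf g>0$ as soon as two distinct points carry positive weights. Hence $\mathcal Q$ consists of test functions.

**Proposition 3.1** *The following families are admissible:*

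(a) *the family $\mathcal Q$, if $X$ is complete;*

(b) *the family $\{\|\cdot-z\|:z\in X\}$, if $X$ is an E-space;*

(c) *the family $\{M+1-x^*:0<\|x^*\|<1\}$, if $X$ is the ball $B_M[0]$ of a Banach space with the Radon–Nikodým property.*

*Proof* (a) We take $p=2$. Given $g$ and $F$, fix $y_0\in\operatorname{dom}F$ and $\eta\in\,]0,1/2[$, and set $F_0:=F+(1-\eta)g^2$. Inductively, let

$$F_{n+1}:=F_n+\eta2^{-n-1}d(y_n,\cdot)^2,$$

and choose $y_{n+1}$ with

$$F_{n+1}(y_{n+1})\le\min\{F_{n+1}(y_n),\ \inf F_{n+1}+4^{-n-1}\}.$$

The numbers $v_n:=F_n(y_n)$ are nonincreasing. In particular, $g(y_n)^2\le2(F(y_0)+g(y_0)^2)$. By (5), the points $y_n$ and $z_i$ therefore lie in a set of finite diameter $L$ that does not depend on $\eta$. Put

$$q^2:=\sum_{n\ge0}2^{-n-1}d(y_n,\cdot)^2,\qquad\tilde g^2:=(1-\eta)g^2+\eta q^2.$$

Then $\tilde g\in\mathcal Q$ and $|\tilde g-g|\le\sqrt\eta\,|q-g|\le\sqrt\eta\,L$, while $F_n$ increases to $F+\tilde g^2$.

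For $n\ge1$ and $w\in X$, the choice of $y_n$ gives

$$\eta2^{-n-1}d(y_n,w)^2\le F_{n+1}(w)-v_n+4^{-n}.\tag{6}$$

Taking $w=y_m$ with $m>n$, we get $d(y_n,y_m)^2\le2^{1-n}/\eta$. Thus $(y_n)$ converges to some $y$. By lower semicontinuity, $F_n(y)\le\lim_m v_m$ for all $n$, so that $\inf(F+\tilde g^2)\le\lim_m v_m$.

If $(w_k)$ is a minimizing sequence of $F+\tilde g^2$, then (6) yields $\limsup_k d(y_n,w_k)^2\le2^{1-n}/\eta$ for all $n\ge1$. Hence $w_k\to y$, and $y$ is a strong minimum point. It remains to take $\eta$ small.

(b) We take $p=2$. The function $v(z):=\inf_y(F(y)+\|z-y\|^2)$ is locally Lipschitz. Since $X$ is reflexive, $v$ has a Fréchet subgradient at each point of a dense set (see [11]). Let $z$ be such a point, with subgradient $x^*$.

Let $(y_n)$ be a minimizing sequence, say $F(y_n)+\|z-y_n\|^2\le v(z)+\varepsilon_n^2$ with $0<\varepsilon_n\to0$. The vectors $w_n:=z-y_n$ are bounded. For $u\in X$ and large $n$, convexity of $\|\cdot\|^2$ gives

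$$\varepsilon_n\langle x^*,u-w_n\rangle-o(\varepsilon_n)\le v(z+\varepsilon_n(u-w_n))-v(z)\le\varepsilon_n^2+\varepsilon_n(\|u\|^2-\|w_n\|^2).$$

Hence $(w_n)$ is a minimizing sequence of

$$\|w\|^2-\langle x^*,w\rangle=\Big(\|w\|-\tfrac12\|x^*\|\Big)^2+\big(\|x^*\|\|w\|-\langle x^*,w\rangle\big)-\tfrac14\|x^*\|^2.$$

So $\|w_n\|\to\|x^*\|/2$ and $\langle x^*,w_n\rangle\to\|x^*\|^2/2$. As $X$ is an E-space, $(w_n)$ converges to a vector $w$ that depends only on $x^*$. By lower semicontinuity, $z-w$ is a strong minimum point of $F+\|\cdot-z\|^2$.

(c) We take $p=1$ and use Stegall's principle [12] (see also [11, Sect. 6.3]). It states that, in a space with the Radon–Nikodým property, if $F$ is proper, lower semicontinuous, bounded below and has a bounded domain, then $F-x^*$ has a strong minimum point for a dense set of $x^*$. □

*Remark 3.1* We claim no novelty for this proposition. Part (a) is the Borwein–Preiss principle [13] in its metric form [14]. Part (b) belongs to the theory of perturbed problems of Baranger [15] and Cobzaş [16], and the argument follows the treatment of nearest points by Borwein and Fitzpatrick [17]. We gave proofs because we need strong minima and uniform approximation.

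## 4 Characterization of Nonlinear Error Bounds

We first define the functions that replace the right-hand side of (2).

**Notation 4.1** We let $\mathcal H$ be the set of continuous functions $H:\,]0,+\infty[\,\times\,]0,b-a[\,\to\,]0,+\infty[$ that are nondecreasing in the first variable and satisfy $H(r,\cdot)\in\Phi$ for every $r>0$. For a test function $g$ and $s\in[0,b-a[$, we set

$$D_g(s):=\inf_{[f\le a+s]}g\in[0,+\infty].$$

The function $D_g$ is nonincreasing.

**Lemma 4.1** *Let $H\in\mathcal H$, $t\in\,]0,b-a[$ and $\rho\ge0$. There is a unique continuous function $R=R_H(\cdot\,;t,\rho)$ on $[0,t]$, positive and of class $C^1$ on $]0,t[$, such that*

$$R'(s)=-\frac1{H(R(s),s)},\qquad R(t)=\rho.$$

*Moreover, $|R_H(s;t,\rho)-R_H(s;t,\rho')|\le|\rho-\rho'|$.*

*Proof* If $R_1$ and $R_2$ solve the differential equation, then $(R_1-R_2)^2$ is nondecreasing, by the monotonicity of $H$. This gives uniqueness and the last assertion.

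For $\rho>0$, existence follows from Peano's theorem and the a priori bounds $\rho\le R\le\rho+\int_0^t d\tau/H(\rho,\tau)$. As $\rho\to0$, these solutions converge uniformly. They satisfy $R(s)\ge\min\{1,\int_s^t d\tau/H(1,\tau)\}$, so their limit is positive on $]0,t[$ and solves the equation there. □

If $H(r,t)=\alpha(t)$, then $R_H(s;t,\rho)=\rho+\varphi_\alpha(t)-\varphi_\alpha(s)$.

The next lemma combines admissibility with the change of function used in [1].

**Lemma 4.2** *Let $\mathcal G$ be admissible with exponent $p$, and let $g\in\mathcal G$, $\alpha\in\Phi$, $0\le s<t<b-a$, $0<r_0<D_g(t)<r_1<+\infty$, and $K>pr_1^{p-1}$. Assume that*

$$D_g(t)^p+K(\varphi_\alpha(t)-\varphi_\alpha(s))<\min\{r_1,D_g(s)\}^p.$$

*Then there are $\tilde g\in\mathcal G$, as uniformly close to $g$ as we wish, and a point $y\in[a+s<f\le a+t]$ exposed by $\tilde g$, such that*

$$\tilde g(y)>r_0\quad\text{and}\quad|\nabla f|_{\tilde g}(y)<\alpha(f(y)-a).$$

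*Proof* Define

$$F(w):=K\big(\varphi_\alpha(\max\{f(w)-a,s\})-\varphi_\alpha(s)\big)\quad\text{if }f(w)\le a+t,$$

and $F(w):=+\infty$ otherwise. This function is proper, nonnegative and lower semicontinuous.

The strict inequalities assumed for $g$ persist under small uniform perturbations. We may thus choose $\tilde g\in\mathcal G$ close to $g$, satisfying the same inequalities, such that $F+\tilde g^{\,p}$ has a strong minimum point $y$. Then

$$\tilde g(y)^p\le F(y)+\tilde g(y)^p\le K(\varphi_\alpha(t)-\varphi_\alpha(s))+D_{\tilde g}(t)^p<\min\{r_1,D_{\tilde g}(s)\}^p.$$

Hence $a+s<f(y)\le a+t$ and $r_0<D_{\tilde g}(t)\le\tilde g(y)<r_1$.

On $[f\le f(y)]$ we have $F\le F(y)$. So $y$ minimizes $\tilde g$ on that set, and every minimizing sequence there is also a minimizing sequence of $F+\tilde g^{\,p}$. Therefore $\tilde g$ exposes $y$.

If $y$ is a local minimum point of $f$, its relative slope is $0$ and we are done. Otherwise, let $w\to y$ with $f(w)<f(y)$. By lower semicontinuity, $f(w)\to f(y)$, and minimality gives, for $w$ close to $y$,

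$$K\big(\varphi_\alpha(f(y)-a)-\varphi_\alpha(f(w)-a)\big)\le\tilde g(w)^p-\tilde g(y)^p.$$

It follows that

$$|\nabla f|_{\tilde g}(y)\le\frac{p\,\tilde g(y)^{p-1}}K\,\alpha(f(y)-a)<\alpha(f(y)-a).\qquad\square$$

We can now prove the main result.

**Theorem 4.1** (Characterization of nonlinear error bounds) *Let $X$ be a metric space, $\mathcal G$ be an admissible family, $f:X\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous, and $H\in\mathcal H$. The following are equivalent:*

(a) *Whenever $g\in\mathcal G$ exposes a point $x\in[a<f<b]$, this point is not a local minimum point of $f$ and, if $g(x)>0$,*

$$|\nabla f|_g(x)\ge H(g(x),f(x)-a).$$

(b) *For all $g\in\mathcal G$, $c\in[a,b[$ and $x\in[c<f<b]$,*

$$\inf_{[f\le c]}g\le R_H(c-a;\,f(x)-a,\,g(x)).$$

*Proof* (b) ⇒ (a): Let $g$ expose $x\in[a<f<b]$. Set $t:=f(x)-a$ and $R:=R_H(\cdot\,;t,g(x))$. For $s\in[0,t[$, choose $y_s\in[f\le a+s]$ with $g(y_s)\le R(s)+(t-s)^2$.

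As $s\uparrow t$, we have $g(y_s)\to g(x)$, whence $y_s\to x$. So $x$ is not a local minimum point. If $g(x)>0$, then

$$\frac{f(x)-f(y_s)}{g(y_s)-g(x)}\ge\frac{t-s}{R(s)-R(t)+(t-s)^2}\longrightarrow H(g(x),t).$$

(a) ⇒ (b): Fix $g\in\mathcal G$ and write $D:=D_g$. For $\alpha:=H(r_0,\cdot)$, the conclusion of Lemma 4.2 contradicts (a), by the monotonicity of $H$. Consequently, if $0\le s<t<b-a$, $0<r_0<D(t)<r_1<+\infty$ and $K>pr_1^{p-1}$, then

$$D(s)^p\le D(t)^p+K\int_s^t\frac{d\tau}{H(r_0,\tau)}\tag{7}$$

whenever the right-hand side is less than $r_1^p$. We establish three properties of $D$ at a point $u\in[0,b-a[$.

(i) *If $r:=\lim_{t\downarrow u}D(t)$ is finite, then $D(u)=r$.*

If $r>0$, apply (7) with $s=u$, $r_0=r/2$ and $r_1=2r$, and let $t\downarrow u$. This is valid also for $u=0$, because $H(r_0,\cdot)\in\Phi$. If $r=0$, then $g=d(z,\cdot)$ for some $z$, and $z$ belongs to the closed set $[f\le a+t]$ for all $t>u$. Hence $D(u)=0$.

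(ii) *If $u>0$ and $D(u)=0$, then $D(s)\to0$ as $s\uparrow u$.*

Here $g=d(z,\cdot)$ with $f(z)\le a+u$, and the assertion is clear if $f(z)<a+u$. If $f(z)=a+u$, then (a) applies, since $g$ exposes $z$. So $z$ is not a local minimum point, which is the assertion.

(iii) *If $u>0$ and $0<r:=D(u)<+\infty$, then*

$$\limsup_{s\uparrow u}\frac{D(s)-D(u)}{u-s}\le\frac1{H(r,u)}.$$

Take $0<r_0<r<r_1$ and $K>pr_1^{p-1}$. For $s$ close to $u$, (7) applies with $t=u$. Since $pr^{p-1}(D(s)-r)\le D(s)^p-r^p$, the upper limit is at most $K/(pr^{p-1}H(r_0,u))$. We then let $r_0,r_1\to r$ and $K\to pr^{p-1}$.

Now let $x\in[a<f<b]$, $t:=f(x)-a$ and $\varepsilon>0$. Set

$$R:=R_H(\cdot\,;t,g(x)+\varepsilon),\qquad P(s):=R(s)+\varepsilon(t-s).$$

We have $D(t)\le g(x)<P(t)$. Let $u$ be the infimum of those $v\in[0,t]$ for which $D\le P$ on $[v,t]$. By (i), $D(u)\le P(u)$.

Suppose that $u>0$. By (ii) and (iii), $D$ is left continuous at $u$, so the definition of $u$ forces $D(u)=P(u)\ge R(u)>0$. But then (iii) gives

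$$\limsup_{s\uparrow u}\frac{D(s)-D(u)}{u-s}\le\frac1{H(R(u),u)}<-P'(u).$$

Thus $D\le P$ on an interval to the left of $u$, a contradiction. Hence $u=0$, and (b) follows from Lemma 4.1 by letting $\varepsilon\to0$. □

**Corollary 4.1** (Local and global bounds in complete metric spaces) *Let $X$ be complete and $H\in\mathcal H$. Statements* (a) *and* (b) *of Theorem 4.1 are equivalent for $\mathcal G=\mathcal Q$, and they imply*

$$d(x,[f\le c])\le R_H(c-a;\,f(x)-a,\,0)\tag{8}$$

*for all $c\in[a,b[$ and $x\in[c<f<b]$.*

*Given $\bar x\in[f\le a]$ and $\rho>0$, they are also equivalent for $\mathcal G=\{g\in\mathcal Q:g(\bar x)<\rho\}$. In that case,* (a) *involves only points of $B_{2\rho}(\bar x)$, and it implies (8) for all $c\in[a,b[$ and $x\in B_\rho[\bar x]\cap[c<f<b]$.*

*Proof* Both families are admissible by Proposition 3.1(a), and (8) is statement (b) for $g=d(x,\cdot)$.

In the local case, if $g$ exposes $x\in[a<f<b]$, then $g(x)\le g(\bar x)<\rho$, so $d(x,\bar x)<2\rho$ by (5). If $x\in B_\rho[\bar x]$, the functions $((1-\eta)d(x,\cdot)^2+\eta\, d(\bar x,\cdot)^2)^{1/2}$ belong to $\mathcal G$ and converge uniformly to $d(x,\cdot)$ as $\eta\downarrow0$. We pass to the limit in (b). □

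*Remark 4.1* For $H(r,t)=\alpha(t)$, inequality (8) is (2), and (1) implies (a) by (4). In this case, the computation in the proof of (b) ⇒ (a) remains valid for $g=d(x,\cdot)$, and it leads from (2) back to (1). We thus recover [1, Theorems 4.1 and 4.2], with the same radii.

*Remark 4.2* In any complete metric space, the proof also gives a sufficient condition in terms of ordinary distances. Let $\varepsilon>0$, and let $z\in[a<f<b]$ not be a local minimum point. Assume that $|\nabla f|(y)\ge H(d(z,y),f(y)-a)$ for all $y\in[a<f<b]$ such that

$$0<d(z,y)\le(1+\varepsilon)\,d(z,[f\le f(y)]).$$

Then (8) holds at $x=z$.

Indeed, apply Lemma 4.2 to $g=d(z,\cdot)\in\mathcal Q$, with $\sup|\tilde g-g|\le\varepsilon r_0/2$. The resulting point satisfies

$$r_0<d(z,[f\le f(y)])\le d(z,y)\le d(z,[f\le f(y)])+\varepsilon r_0.$$

Our assumption applies to it, so (7) holds, and the rest of the proof is unchanged.

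In suitable Banach spaces, neither means of distances nor approximate nearest points are needed.

**Theorem 4.2** (Characterization through nearest points) *Let $X$ be an E-space, $Z\subset X$ be open, $f:X\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous, and $H\in\mathcal H$. The following are equivalent:*

(a) *The function $f$ has no local minimum point in $Z\cap[a<f<b]$, and*

$$|\nabla f|_z(x)\ge H(\|z-x\|,f(x)-a)$$

*whenever $z\in Z$ exposes a point $x\in[a<f<b]$ with $x\ne z$.*

(b) *For all $z\in Z$, $c\in[a,b[$ and $x\in[c<f<b]$,*

$$d(z,[f\le c])\le R_H(c-a;\,f(x)-a,\,\|z-x\|).$$

*If $f$ is of class $C^1$ near each point of $[a<f<b]$, then $|\nabla f|_z(x)$ may be replaced by $\|Df(x)\|$.*

*In every Banach space that is not an E-space,* (a) ⇒ (b) *fails for $Z=X$, a constant $H$, and a continuous linear $f$.*

*Proof* The first two assertions follow from Theorem 4.1 and Propositions 3.1(b) and 2.1.

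If $X$ is not an E-space, let $f:=x^*$ be a functional of norm one that does not strongly expose the unit ball. Suppose that $z\ne x$ exposes $x$. Then $r:=\|z-x\|=\langle x^*,z-x\rangle$. If $\|u_n\|\le1$ and $\langle x^*,u_n\rangle\to1$, the points $z-ru_n/\langle x^*,u_n\rangle$ form a minimizing sequence of $\|\cdot-z\|$ on $[f\le f(x)]$. Hence $u_n\to(z-x)/r$, contrary to the choice of $x^*$.

Thus (a) holds for every $H$. On the other hand, $d(x,[f\le c])=f(x)-c$ for $f(x)>c$, so (b) fails for $H\equiv2$. □

## 5 Error Bounds of Order $\gamma>0$ and Examples

When the variables of $H$ separate, the bound is explicit.

**Corollary 5.1** *Let $X$ be an E-space, $Z\subset X$ be open, $\alpha\in\Phi$, and $\beta:\,]0,+\infty[\,\to\,]0,+\infty[$ be continuous and nondecreasing. Assume that $f$ has no local minimum point in $Z\cap[a<f<b]$, and that*

$$|\nabla f|(x)\ge\beta(\|z-x\|)\,\alpha(f(x)-a)$$

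*whenever $z\in Z$ exposes $x\in[a<f<b]$ with $x\ne z$. Then, for all $c\in[a,b[$ and $x\in Z\cap[c<f<b]$,*

$$\int_0^{d(x,[f\le c])}\beta(r)\,dr\le\varphi_\alpha(f(x)-a)-\varphi_\alpha(c-a).$$

*Proof* For $H(r,t)=\beta(r)\alpha(t)$, we have $\int_\rho^{R_H(s;t,\rho)}\beta(r)\,dr=\varphi_\alpha(t)-\varphi_\alpha(s)$. Apply (4) and Theorem 4.2 with $z=x$. □

For $\beta(r)=\sigma r^q$ and $\alpha(t)=t^\theta$, with $\sigma>0$, $q\ge0$ and $\theta<1$, we obtain

$$d(x,[f\le a])^{q+1}\le\frac{q+1}{\sigma(1-\theta)}\,(f(x)-a)^{1-\theta}.$$

This is an error bound of order $\gamma=(1-\theta)/(q+1)$. The case $q=0$ is the bound of [1, Corollary 5.1].

The function $R_H$ cannot be improved for any $H$, even when the assumption is made on the strong slope.

**Proposition 5.1** *Let $X$ be a Banach space, $H\in\mathcal H$ and $t\in\,]0,b-a[$. There is a continuous $f$, with no local minimum point in $[a<f<b]$, such that (3) holds whenever $z\ne x$ exposes $x\in[a<f<b]$, while $f(0)=a+t$ and*

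$$d(0,[f\le a+s])=R_H(s;t,0)\quad\text{for every }s\in[0,t].$$

*Proof* The function $R:=R_H(\cdot\,;t,0)$ is a decreasing homeomorphism from $[0,t]$ onto $[0,R(0)]$. Let $u$ be its inverse, extended by $0$, and set $f(x):=a+u(\|x\|)$. Only (3) needs checking.

Let $z\ne x$ expose $x\in[a<f<b]$, and set $\rho:=\|x\|$ and $r:=\|z-x\|$. Since $[f\le f(x)]=X\setminus B_\rho(0)$, we have $B_r(z)\subset B_\rho(0)$, so that $0<r\le\rho$. Therefore

$$|\nabla f|(x)=-u'(\rho)=H(\rho,u(\rho))\ge H(r,f(x)-a).\qquad\square$$

*Example 5.1* (Dense critical values) Let $m\ge2$, let $(t_n)$ be a dense sequence in $]0,1[$, and define on $\mathbb R$

$$f(x):=\sup_n\,(t_n-|x-3n|^m)_+,\qquad a=0,\quad b=1.$$

The infimum of $|\nabla f|$ on $[f=t]$ is $0$ for every $t\in\,]0,1[$. So (1) fails for every positive function $\alpha$, continuous or not.

If $z\ne x$ exposes a point $x$ of the $n$th arch, then $|z-x|\le|x-3n|$. Hence $|\nabla f|(x)\ge m|z-x|^{m-1}$, and Corollary 5.1 gives

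$$d(x,[f\le c])^m\le f(x)-c\quad\text{for }0\le c<f(x),$$

with equality at the points $3n$. For $m>2$, the second derivative also vanishes at these points.

For $m=2$ and $H(r,t)=2r$, statement (b) of Theorem 4.2 reads $d(z,[f\le c])^2\le|z-x|^2+f(x)-c$. On $\mathbb R$, every $g\in\mathcal Q$ satisfies $g^2=|\cdot-z|^2+\text{const}$ for some $z$, so Theorem 4.1(b) holds for all of $\mathcal Q$. Thus Corollary 4.1 is also strictly more general than [1, Theorem 4.2].

*Example 5.2* (Degenerate saddle points) Let $f(x):=\operatorname{Re}(x^m)$ on $\mathbb C$, with $m\ge3$ an integer. Set $s:=\sin(\pi/m)$ and $k:=(1-s)/(1+s)$. The set $[f\le f(x)]$ contains the $m$ half-lines $\{ue^{i(2j+1)\pi/m}:u\ge|x|\}$, one of which is within distance $s|z|+|x|$ of any given $z$.

If $z$ exposes $x$ and $r:=|z-x|$, it follows that $r\le s(r+|x|)+|x|$, that is, $|x|\ge kr$. Hence $|\nabla f|(x)\ge m(kr)^{m-1}$. Since $f$ has no local minimum point, Corollary 5.1 gives

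$$k^{m-1}d(x,[f\le c])^m\le f(x)-c\quad\text{for all }c<f(x).$$

This includes pairs of levels on opposite sides of the critical value $0$.

*Example 5.3* (A better exponent) Let $k\ge2$ be an integer, and consider the semialgebraic function

$$f(x_1,x_2):=\min\Big\{\big||x_1|-|x_2|^k\big|,\ |x_1|+x_2^{2k}\Big\}$$

on the Euclidean plane, with $a=0$ and $b=1$. Its zero set is $S=\{|x_1|=|x_2|^k\}$. The strong slope is at least $1$ at every $x\notin S$ with $x_1\ne0$. At $x=(0,y)$ with $0<|y|<1$, we have $f(x)=y^{2k}$ and $|\nabla f|(x)=2k|y|^{2k-1}$.

So if (1) holds near the origin, then $\varphi_\alpha(t)\ge t^{1/(2k)}$ for small $t$. The best order obtainable from [1, Theorem 4.1] is thus $1/(2k)$.

Take $Z:=B_{1/8}(0)$, and let $z\in Z$ expose $x=(0,y)\ne0$, with $r:=\|z-x\|>0$. Since $0\in S$, we have $r\le\|z\|$ and $|y|<1/4$. The disc $B_r(z)$ misses $S$ and has $x$ in its closure, so it lies in $\{|x_1|<|x_2|^k\}$. Its horizontal diameter gives

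$$r\le|z_2|^k\le|y|^k+k4^{1-k}r\le|y|^k+r/2.$$

Hence $r\le2\sqrt{f(x)}$, and Theorem 4.2(a) holds with

$$H(r,t):=\min\big\{1,\ t+(r/\sqrt t-2)_+\big\}\in\mathcal H.$$

Since $H(r,s)=1$ for $r\ge3\sqrt t$ and $s\le t$, we have $R_H(0;t,0)\le3\sqrt t+t$. Therefore

$$d(x,S)\le3\sqrt{f(x)}+f(x)\quad\text{for every }x\in Z.$$

The order $1/2$ is the exact one, because $d((0,y),S)\sim|y|^k$ as $y\to0$.

## 6 Convex Solution Sets and Sets of Positive Reach

Affine test functions lead to a characterization in which only the strongly exposed points of the sublevel sets appear. We write $\operatorname{co}$ for the convex hull.

**Theorem 6.1** (Characterization through strongly exposed points) *Let $X$ be a Banach space with the Radon–Nikodým property, $f:X\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous with $[f<b]$ bounded, and $\alpha\in\Phi$. The following are equivalent:*

(a) *We have $|\nabla f|_{-x^*}(x)\ge\alpha(f(x)-a)$ whenever $x\in[a<f<b]$ and a functional $x^*$ of norm one strongly exposes $[f\le f(x)]$ at $x$.*

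(b) *For all $c\in[a,b[$ and $x\in[c<f<b]$,*

$$d(x,\operatorname{co}[f\le c])\le\varphi_\alpha(f(x)-a)-\varphi_\alpha(c-a).$$

*If $f$ is of class $C^1$ near each point of $[a<f<b]$, then $|\nabla f|_{-x^*}(x)$ may be replaced by $\|Df(x)\|$.*

*In every Banach space without the Radon–Nikodým property,* (a) ⇒ (b) *fails for some continuous convex $f$ with bounded sublevel sets.*

*Proof* Restrict $f$ to a ball $B_M[0]$ containing $[f<b]$. Apply Theorem 4.1 to the family of Proposition 3.1(c), with $H(r,t)=\alpha(t)$.

For $g=M+1-\lambda x^*$, with $\|x^*\|=1$ and $0<\lambda<1$, we have $|\nabla f|_g=\lambda^{-1}|\nabla f|_{-x^*}$ at exposed points. A positive relative slope excludes a local minimum. Hence Theorem 4.1(a) is equivalent to the present (a). Theorem 4.1(b) reads

$$\langle x^*,x\rangle-\sup_{[f\le c]}x^*\le\varphi_\alpha(f(x)-a)-\varphi_\alpha(c-a)\quad\text{for }0<\|x^*\|<1,$$

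which is the present (b), by the Hahn–Banach theorem. The $C^1$ case follows from Proposition 2.1.

A space without the Radon–Nikodým property has an equivalent norm $N$ whose unit ball is not dentable [18], and thus has no strongly exposed point. Take $f=N^2$, $a=0$, $b=1$ and $\alpha\equiv1$. Then (a) is vacuous, whereas (b) would give $\|x\|\le N(x)^2$ near $0$, which is false. □

**Corollary 6.1** *Let $X$, $f$ and $\alpha$ be as in Theorem 6.1. Assume that $|\nabla f|(x)\ge\alpha(f(x)-a)$ at every $x\in[a<f<b]$ that is a strongly exposed point of $[f\le f(x)]$. Then (2) holds for every $c\in[a,b[$ such that $[f\le c]$ is convex. In particular, if $[f\le a]$ is convex, then*

$$d(x,[f\le a])\le\varphi_\alpha(f(x)-a)\quad\text{for every }x\in[a<f<b].$$

*Proof* Combine (4) with Theorem 6.1. □

*Remark 6.1* No assumption is made at the other points, which may even be local minimum points. Some of them can be discarded by a local test. If $f$ is twice differentiable at $x$ and $D^2f(x)(h,h)<0$ for some $h\in\ker Df(x)$, then $x\pm\tau h\in[f\le f(x)]$ for small $\tau$, so $x$ is not strongly exposed.

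For convex inequalities, reductions to extreme points of the solution set are known, see [19]. In $\mathbb R^n$, the passage to convex hulls is akin to the passage to the convex envelope of a viscosity supersolution in [20].

The same bound holds for some nonconvex solution sets, by means of distant centers.

**Proposition 6.1** *Let $X$ be an E-space, $S:=[f\le a]\ne\emptyset$, $\alpha\in\Phi$ and $r,\delta>0$. Assume that $d(\cdot,S)\le\delta$ on $[f<b]$, and that every $x\in[a<f<b]$ admits a point $z$ with*

$$d(z,S)=\|z-x\|+d(x,S)>r+\delta.\tag{9}$$

*Assume also that $|\nabla f|(x)\ge\alpha(f(x)-a)$ at every $x\in[a<f<b]$ that is exposed by a point at distance greater than $r$ from $x$. Then*

$$d(x,S)\le\varphi_\alpha(f(x)-a)\quad\text{for every }x\in[a<f<b].$$

*Proof* Every point of the open set $Z:=\{z:d(z,S)>r+\delta\}$ is at distance greater than $r$ from every point of $[f<b]$. Thus Theorem 4.2(a) holds with $H$ equal to $\alpha$, independently of its first variable. For $x$ and $z$ as in (9), Theorem 4.2(b) gives

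$$\|z-x\|+d(x,S)=d(z,S)\le\|z-x\|+\varphi_\alpha(f(x)-a).\qquad\square$$

Condition (9) holds for every $r$ when $S$ is convex. It also holds when $S\subset\mathbb R^n$ has reach greater than $r+\delta$, see [21, Theorem 4.8]. In both cases, $z$ is found by extending beyond $x$ the segment that joins the projection of $x$ on $S$ to $x$.

## 7 Conclusions

The characterization of nonlinear error bounds by the strong slope is one member of a family of characterizations, indexed by a function of two variables. In these, a relative slope is estimated only at points exposed in their own sublevel sets. The resulting bounds are optimal under their assumptions, remain valid across degenerate critical points, and can have a better exponent than any bound obtained from (1). We also determined the Banach spaces in which distances to points, or affine functions on bounded sets, suffice as test functions. We have not characterized error bounds at a single level, for which our conditions remain only sufficient.
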